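# A fixed-parameter (3/2+ε)-approximation for the k most vital edges of a minimum spanning tree, optimal under the Parameterized Inapproximability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$ most vital edges of a weighted graph are $k$ edges whose removal makes a minimum spanning tree as heavy as possible. We study how well they can be approximated in time $f(k)$ times a polynomial. For every fixed $\varepsilon>0$, we give a deterministic algorithm of this kind with ratio $3/2+\varepsilon$. The ratio holds both for the weight of the resulting tree and for the increase in this weight. Assuming the Parameterized Inapproximability Hypothesis, no such algorithm has ratio $3/2-\varepsilon$, even with three distinct weights. We also show that the exact problem is W[1]-hard with weights 0, 1 and 2, which answers a question of Guo and Shrestha.

**Key words:** most vital edges, minimum spanning tree, parameterized approximation, inapproximability.

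## 1 Introduction

The vulnerability of a network can be measured by the extra cost of keeping it connected after a few links are lost. When this cost is the weight of a minimum spanning tree (MST), finding the $k$ most damaging links is the problem $k$ MOST VITAL EDGES MST. In applications $k$ is small and the network is large. One therefore wants a *fixed-parameter* algorithm, whose running time is $f(k)$ times a polynomial in the input size for some computable function $f$.

Frederickson and Solis-Oba [6] proved that the problem is NP-hard. For fixed $k$, the exact algorithms of Liang [12] and of Bazgan, Toubaline and Vanderpooten [2] take time about $n^k$ on graphs with $n$ vertices. Practical branch and bound methods appear in [2, 18], and [2] also gives an $\varepsilon$-approximate version, without a better worst-case time bound. Using the $k$-way cut algorithm of Kawarabayashi and Thorup [11], Guo and Shrestha [7] obtained an exact fixed-parameter algorithm for weights 0 and 1. They left general weights open.

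In polynomial time, the approximation ratio for the weight of the resulting tree was improved from $O(\log k)$ [6] to 14 [19], to 4 [13], and recently to $2+\varepsilon$ by Luo, Wang, Wang and Yu [15]. They also show that, assuming the Small Set Expansion Hypothesis and P $\ne$ NP, no constant below 2 is achievable in polynomial time. For the *increase* in weight, which is harder to approximate, Ostrovsky, Rabani and Siman Tov [17] obtained the ratio $O(\log n)$. We know of no earlier fixed-parameter algorithm with a ratio below 2 for general weights.

We give a fixed-parameter algorithm with ratio $3/2+\varepsilon$ for both objectives (Theorem 1). We show that exact solution is W[1]-hard as soon as the weights 0, 1 and 2 are allowed (Theorem 2). Finally, we prove that the constant $3/2$ is best possible under the Parameterized Inapproximability Hypothesis (PIH) of Lokshtanov, Ramanujan, Saurabh and Zehavi [14] (Theorem 3). PIH was derived from the Exponential Time Hypothesis in [8]. The latter is now reported to be false (see [16]), so we assume PIH directly.

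The algorithm relies on the unbreakable tree decompositions of Cygan *et al.* [3] and on color coding [1]. Its analysis splits the optimum into three terms and shows that the sum of any two can essentially be attained. The proof of Theorem 3 uses the expanders of Guruswami, Umans and Vadhan [9]. It also borrows the comparison of values through short code symbols from Karthik, Laekhanukit and Manurangsi [10], and the notion of weak agreement from Feige [5]. A related reduction from PIH to dense constraint systems appears in [4].

Section 2 gives notation and a locality property of small cuts. Section 3 presents the algorithm, Section 4 the hardness results, and Section 5 our conclusions.

## 2 Basic concepts and preliminary results

Let $G$ be an undirected graph with $m$ edges and integer weights $w(e)\ge0$. Parallel edges are allowed, and $|I|$ denotes the input length. As in [2], we assume that $G$ is $(k+1)$-edge-connected, since otherwise a minimum cut solves the problem. Let $\mathrm{mst}(G)$ be the weight of an MST, and put
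$$\mathrm{inc}(S)=\mathrm{mst}(G-S)-\mathrm{mst}(G),\qquad \mathrm{OPT}=\max_{|S|\le k}\mathrm{inc}(S).$$
Since $\mathrm{inc}$ is monotone, we allow solutions with fewer than $k$ edges. Since $\mathrm{mst}(G)\ge0$, a ratio proved for $\mathrm{inc}(S)$ also holds for $\mathrm{mst}(G-S)$.

In a graph $H$, the *cut* $\delta(A)$ is the set of edges with exactly one endpoint in $A$. The cuts form a vector space over $\mathbb F_2$. A *bond* is a minimal nonempty cut. Its removal splits one component into two connected sets, called its *sides*. Every cut is a disjoint union of bonds.

Let $g_H(S)$ be the number of components of $H-S$ minus that of $H$, where edges of $S$ outside $H$ are ignored. This is the dimension of the space of cuts contained in $S$. Hence $g_H(S\cup S')\ge g_H(S)+g_H(S')$ for disjoint $S,S'$. If $G_\theta$ is the spanning subgraph with the edges of weight at most $\theta$, Kruskal's algorithm gives the standard identity (see [19])
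$$\mathrm{inc}(S)=\sum_{\theta\ge0}g_{G_\theta}(S).\tag{1}$$

A *layered instance* consists of loopless graphs $H_1\subseteq\dots\subseteq H_\Lambda$ on a common vertex set. We write $E_t,\delta_t,g_t$ for the edge set, the cuts and the function $g$ of the *level* $H_t$. The goal is to maximize $F(S)=\sum_t g_t(S)$ over sets of at most $k$ edges. We fix a rational $\varepsilon\in(0,1/4]$.

**Lemma 1** *In time polynomial in $|I|$ and $1/\varepsilon$, one can construct layered instances with $\Lambda=O(k^2/\varepsilon)$, whose edges are edges of $G$, such that one of them has the following property. For every $c\ge1$, every $c$-approximate solution $S$ of this instance satisfies $\mathrm{inc}(S)\ge(1/c-2\varepsilon)\mathrm{OPT}$.*

**Proof:** We may assume $\mathrm{OPT}>0$. By trying powers of two, we obtain $\Gamma$ with $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$. Put $u=\varepsilon\Gamma/(2k)$ and $w'=\lfloor w/u\rfloor$, and let $\mathrm{inc}'$ be the objective for $w'$. An MST for $w$ is an MST for $w'$, and deleting $k$ edges replaces at most $k$ edges of an MST. Therefore
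$$|\mathrm{inc}(S)-u\cdot\mathrm{inc}'(S)|\le ku\le\varepsilon\,\mathrm{OPT}\qquad(|S|\le k).$$
In particular $\mathrm{inc}'(S)\le d:=\lceil3k/\varepsilon\rceil$.

We now use the weights $w'$. Let $S^*$ maximize $\mathrm{inc}'$. If $e$ lies in a cut of $G_\theta$ contained in $S^*$, then all terms of (1) from $w'(e)$ to $\theta$ are positive. Hence $\theta\le w'(e)+d-1$.

Partition the integers into blocks of $\Lambda=kd$ consecutive values, trying all $\Lambda$ offsets. An interval $[w'(e),w'(e)+d-1]$ is split by only $d-1$ offsets. So some offset splits none of the intervals with $e\in S^*$.

For each block containing a weight, contract the lighter edges of $G$ and delete the heavier ones. Take the disjoint union of these minors, without loops or isolated vertices. Let $E_t$ consist of the edges whose weight is among the first $t$ values of its block.

If $\theta$ is the $t$th value of a block, the cuts of its minor at level $t$ are the cuts of $G_\theta$ that use only edges of this block. Thus $F(S)\le\mathrm{inc}'(S)$ for all $S$, with equality for $S^*$. The rounding bound completes the proof. □

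We call a set or a number *small* if its size is at most $(2+\log m)^{f(k,\varepsilon)}$ for a computable function $f$. Such a quantity is at most $f'(k,\varepsilon)\,m$ for a computable $f'$.

**Lemma 2** *(Cygan et al. [3, Theorem 1.2]) In time $2^{O(k\log k)}$ times a polynomial, one can compute a tree decomposition of a given graph with the following properties. Adjacent bags share at most $k$ vertices. For every bag $B$ and every separation $(A_1,A_2)$ of order at most $k$, we have $|A_1\cap B|\le k$ or $|A_2\cap B|\le k$.*

Let $H$ be a level. Apply Lemma 2 to the line graph of $H$, and let $\mathcal T$ be the resulting tree. The edges at a vertex $v$ of $H$ form a clique, so they lie in the bag of some node $\pi(v)$. An edge $uv$ then lies in all bags on the path from $\pi(u)$ to $\pi(v)$. Hence at most $k$ edges of $H$ cross any edge of $\mathcal T$.

A *branch* at a node $x$ is a component of $\mathcal T-x$. We identify it with its preimage under $\pi$. The *items* at $x$ are the branches and the singletons $\{v\}$ with $\pi(v)=x$. Every edge joining two different items lies in the bag of $x$. For any $A$, the edges incident with $A$ and those incident with its complement form a separation of the line graph of order $|\delta(A)|$. This gives:

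> (P) For every node $x$, every bond of at most $k$ edges has a side incident with at most $k$ edges that join different items at $x$.

We next divide $\mathcal T$ recursively into subtrees called *parts*, starting with $\mathcal T$ itself. Each part has a *center*, and the components left by removing the center are its subparts. If at most two tree edges leave the part, its center is a centroid. If three leave it, its center is the median of their inner endpoints, and at most two leave each subpart. Thus at most three tree edges leave any part, and the recursion has depth $O(\log|\mathcal T|)$.

The *ancestors* of a vertex $v$ are the centers of the parts containing $\pi(v)$. Their number is small. A *region* is the preimage $U$ of a part other than $\mathcal T$, and it satisfies $|\delta(U)|\le3k$. A branch $J$ at $x$ contains at most one subpart of the part with center $x$. We denote the corresponding region, if there is one, by $J^\circ$.

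**Lemma 3** *Suppose that a small edge set $R(U)\supseteq\delta(U)$ is given for every region $U$. One can compute small edge sets $L(v)$, with $R(U)\subseteq L(v)$ whenever $v\in U$, that have the following property.*

*Let $X'\subseteq X$ be edge sets, and let $W$ be a nonempty vertex set with $L(z)\cap X=\emptyset$ for all $z\in W$. Assume that no region $U$ with $U\cap W=\emptyset$ and $R(U)\cap X=\emptyset$ contains both endpoints of an edge of $X'$. Then every bond of at most $k$ edges that meets $X'$ has a side $A$ with $L(v)\cap X\ne\emptyset$ for all $v\in A$.*

**Proof:** Call an item $J$ at $x$ *light* if $|\delta(J)|\le k$. All branches are light. For a light item, let $R(x,J)$ be $\delta(J)$, together with $R(J^\circ)$ if $J^\circ$ exists. Two light items at $x$ are adjacent if an edge of $H$ joins them. This defines a graph of maximum degree at most $k$.

For each ancestor $x$ of $v$, consider the light items at $x$ that contain $v$ or an ancestor of $v$. Put $R(x,J)$ into $L(v)$ for every light item $J$ within distance $k$ of one of them. The set $L(v)$ is small and contains $R(U)$ for every region $U\ni v$.

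Let a bond of at most $k$ edges contain $e\in X'$, and let $u$ be an endpoint of $e$. Among the ancestors of $u$ that are also ancestors of some $z\in W$, let $x$ have the smallest part. Let $A$ be the side given by (P) at $x$. All items at $x$ that meet $A$ are light. Since $A$ is connected, they are within distance $k$ of one another.

We claim that one of these items, say $J$, satisfies $R(x,J)\cap X\ne\emptyset$. If $e$ joins two different items, take the one containing its endpoint in $A$. Otherwise $e$ lies inside a branch $J$, which meets $A$. Then $u\in J^\circ$, and $J^\circ\cap W=\emptyset$ by the choice of $x$. Either $e\in\delta(J^\circ)$, or $J^\circ$ contains both endpoints of $e$ and the assumption applies. In both cases $R(J^\circ)$ meets $X$.

Now let $v\in A$. If $x$ is an ancestor of $v$, then $R(x,J)\subseteq L(v)$, as required. Otherwise $\pi(v)$ is outside the part of $x$. The branch containing $v$ then contains a node $y$ outside this part and adjacent to it. Such a node is the center of a larger part containing that of $x$, so $y$ is an ancestor of $z$. Hence $R(x,J)\subseteq L(z)$, contrary to $L(z)\cap X=\emptyset$. □

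## 3 A fixed-parameter approximation algorithm for finding the k most vital edges

A long cycle illustrates the main difficulty. Any two of its edges form a cut, so no short list contains all the edges that interact with a given one. However, such a cycle also offers many interchangeable edges, and deleting them together is itself profitable. The algorithm builds short lists that contain both the exceptional configurations of a region and many copies of the common ones.

### 3.1 Description of the algorithm

Fix a layered instance, and compute the regions of each level. The algorithm works with digraphs $D$ whose nodes are the edges of the instance. Let $\mathcal F(D)$ be the family of sets of at most $k$ edges that are all reachable from a single edge by paths of length at most $k$ in $D$. This family is closed under taking subsets.

We use two operations on $D$. *Pinning* an edge $e$ adds arcs from all other edges to $e$. The *closure* $D^+$ is obtained from lists $L_t(v)$, which we define for $t=\Lambda,\dots,1$ in this order.

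Let $U$ be a region of $H_t$, and let $E_t(U)$ be the set of edges of $H_t$ with both endpoints in $U$. The *terminals* are the at most $3k$ vertices of $U$ incident with $\delta_t(U)$. For $i\le t$ and $Y\subseteq E_t(U)$, a component of $H_i[U]-Y$ is *inner* if it contains no terminal. We define:

- $\alpha_i(Y)$: the increase in the number of inner components when $Y$ is deleted from $H_i[U]$;
- $\beta_i(Y)$: the increase in the number of other components;
- $\alpha(Y)=\sum_{i\le t}\alpha_i(Y)$ and $\beta(Y)=\sum_{i\le t}\beta_i(Y)$.

An edge set $X$ *owns* a vertex $v$ at level $t$ if $L_s(v)\cap X\ne\emptyset$ for some $s>t$. A *candidate* for $(t,U)$ is a triple $(X,Y,P)$ such that:

- $X\in\mathcal F(D)$, $P\subseteq Y\subseteq X\cap E_t(U)$, and $Y\ne\emptyset$;
- every edge of $P$ has an endpoint in an inner component of $H_t[U]-P$ all of whose vertices are owned by $X$ at level $t$.

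We write $Z=Y\setminus P$. The *type* of the candidate records $|Y|$ and $|P|$. For each $i\le t$, it also records $\alpha_i(Y)$, $\alpha_i(P)$, and the partitions of the terminals induced by the components of $H_i[U]-Y$ and of $H_i[U]-Z$. The type determines $\beta(Y)$ and $\beta(Z)$. The number of types is bounded by a function of $k$ and $\Lambda$.

Let $\nu_t=\max_v\sum_{s>t}|L_s(v)|$. By Ramsey's theorem, choose $N_k$ such that every coloring of the pairs of an $N_k$-element set with $(3k+1)^{4k}$ colors has a monochromatic triple. Put
$$M_t=(4k\nu_t+1)N_k+2k.$$
For each type, greedily *store* candidates with pairwise disjoint sets $X$, until $M_t$ are stored or none can be added. Let $R_t(U)$ be the union of

- the cut $\delta_t(U)$,
- the lists $L_s(z)$ for all terminals $z$ and all $s>t$,
- the sets $X$ of all stored candidates.

The greedy choice ensures the following.

> (Q) If $(X,Y,P)$ is a candidate and $X\cap R_t(U)=\emptyset$, then $M_t$ candidates of its type are stored.

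The lists $L_t(v)$ are obtained by applying Lemma 3 to the sets $R_t(U)$. By downward induction on $t$, they are small, with a bound independent of $D$. Finally, $D^+$ is obtained from $D$ by adding arcs from each edge $e$ to all members of $L_t(v)$, for both endpoints $v$ of $e$ and all $t$.

> **Algorithm 1: Approximation of $k$ MOST VITAL EDGES MST**
>
> 1. For each layered instance of Lemma 1, start from the digraph without arcs. Apply every sequence of at most $k+1$ operations, of which at most $1+1/\varepsilon$ are pinnings.
> 2. For each resulting digraph $D$, find pairwise disjoint members of $\mathcal F(D)$, of total size at most $k$, that maximize the sum of their values $F$. Record their union.
> 3. Return a recorded set with the largest value of $\mathrm{inc}$.

### 3.2 Properties of candidates

In this subsection $U$ is a region of $H_t$, and $i\le t$.

**Lemma 4** *Let $Y,Y_1,\dots,Y_r\subseteq E_t(U)$.*

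*(a) If $S\cap E_t(U)=Y$, then $g_i(S)\le g_i(S\setminus Y)+\alpha_i(Y)+\beta_i(Y)$.*

*(b) $g_i(Y)\ge\alpha_i(Y)$.*

*(c) If the $Y_j$ are disjoint and the graphs $H_i[U]-Y_j$ all induce the same partition of the terminals, then*
$$g_i(Y_1\cup\dots\cup Y_r)\ge\sum_j\big(\alpha_i(Y_j)+\beta_i(Y_j)\big)-\beta_i(Y_1).$$

**Proof:** The cuts of $H_i[U]$ contained in $Y$ form a space of dimension $\alpha_i(Y)+\beta_i(Y)$. Restriction to $E_t(U)$ maps the cuts of $H_i$ contained in $S$ into this space. Its kernel consists of the cuts contained in $S\setminus Y$. This proves (a).

For (c), take the direct sum of these spaces for $Y_1,\dots,Y_r$. Each element is the cut in $H_i[U]$ of a set $A$ whose terminals form a union of classes of the common partition. The cut determines these terminals up to symmetric difference with the terminals of some components of $H_i[U]$. We thus obtain a linear map into a quotient space of dimension $\beta_i(Y_1)$. For an element of the kernel, $A$ can be chosen without terminals, and the element is then a cut of $H_i$. This proves (c), and (b) is the case $r=1$. □

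The next lemma is the source of the constant $3/2$. It shows that, in a common configuration, the contribution of $P$ to separating terminals is at most the gain that $P$ achieves alone.

**Lemma 5** *If $M_t$ candidates of one type have pairwise disjoint sets $X$, then every candidate of this type satisfies $\beta(Y)\le\beta(Z)+\alpha(P)$.*

**Proof:** Denote the candidates by $(X_j,Y_j,P_j)$. Draw an arc from $j$ to $j'\ne j$ if $X_{j'}$ owns an endpoint of an edge of $Y_j$ at level $t$. Each vertex is owned by at most $\nu_t$ of the disjoint sets $X_{j'}$, so out-degrees are at most $2k\nu_t$. The underlying graph is therefore $(4k\nu_t+1)$-colorable. We keep $N_k$ candidates with no arcs among them.

Fix $i\le t$. Let $\mathcal V$ be the $\mathbb F_2$-space of unions of classes of the terminal partition induced by $H_i[U]-Y_j$. Define $\mathcal V_Z\subseteq\mathcal V$ similarly from $Z_j$. These spaces do not depend on $j$, and
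$$\dim\mathcal V-\dim\mathcal V_Z=\beta_i(Y)-\beta_i(Z).$$
For $T\in\mathcal V$, let $A_j(T)$ be the union of the components of $H_i[U]-Y_j$ that meet $T$. This set depends linearly on $T$.

List the $2|Y|$ endpoints of each $Y_j$ in some order. Color a pair $j<j'$ by recording, for each entry in the list of $Y_j$, the terminal class to which it is connected in $H_i[U]-Y_{j'}$, if any. Record the same information with $j$ and $j'$ exchanged. Take a monochromatic triple, and call it $1<2<3$. For every $T$:

- $A_2(T)$ and $A_3(T)$ agree on the endpoints of $Y_1$;
- $A_1(T)$ and $A_2(T)$ agree on the endpoints of $Y_3$.

Let $\mathcal K$ be the set of inner components of $H_i[U]-P_2$ that are entirely owned by $X_2$ and do not lie in an inner component of $H_i[U]$. Then $|\mathcal K|\le\alpha_i(P_2)$. A member $K$ of $\mathcal K$ contains no endpoint of $Y_1\cup Y_3$, so each of $A_1(T)$ and $A_3(T)$ either contains $K$ or avoids it. Requiring these two sets to agree on every $K\in\mathcal K$ imposes at most $|\mathcal K|$ linear conditions on $T$.

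Suppose that $T$ satisfies these conditions. Let $A$ be the set of vertices lying in at least two of $A_1(T),A_2(T),A_3(T)$. Its terminals are exactly $T$. We check that no edge of $H_i[U]$ outside $Z_2$ leaves $A$.

- An edge outside $Y_1\cup Y_2\cup Y_3$ leaves none of the three sets.
- An edge of $Y_1$ leaves neither $A_2(T)$ nor $A_3(T)$, and these sets agree on its endpoints. The case of $Y_3$ is symmetric.
- An edge of $P_2$ leaves neither $A_1(T)$ nor $A_3(T)$. By the definition of a candidate, it has an endpoint in a member of $\mathcal K$, or it lies in an inner component of $H_i[U]$, which both sets avoid. In either case the two sets agree on its endpoints.

Thus $T\in\mathcal V_Z$, and so $\beta_i(Y)-\beta_i(Z)\le\alpha_i(P)$. Summing over $i$ gives the result. □

### 3.3 Approximation ratio and complexity

**Theorem 1** *For every fixed $\varepsilon>0$, a set $S$ of $k$ edges with $\mathrm{inc}(S)\ge\mathrm{OPT}/(3/2+\varepsilon)$ can be computed deterministically in time $f(k,\varepsilon)\,|I|^{O(1/\varepsilon)}$, for a computable function $f$. The same ratio holds for the objective $\mathrm{mst}(G-S)$.*

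**Proof:** Fix a layered instance with an optimal solution $S\ne\emptyset$. Let $\mathrm{ALG}$ be the largest sum found in line 2 for this instance. The corresponding union has value $F$ at least $\mathrm{ALG}$. We show that $F(S)\le(3/2+4\varepsilon)\mathrm{ALG}$. The ratio then follows from Lemma 1 by rescaling $\varepsilon$.

*Choice of the digraph.* The *clusters* of $D$ are the strong components of the subdigraph induced by $S$. First pin any edge of $S$. Its cluster, called the *sink*, receives an arc from every other cluster. Then repeat the following while possible.

- If $D^+$ has fewer clusters than $D$, replace $D$ by $D^+$.
- Otherwise, if a cluster other than the sink has more than $\varepsilon k$ edges, pin one of them. This merges the cluster with the sink.

There are at most $k-1$ such steps, and at most $1/\varepsilon$ of them are pinnings. Hence the algorithm considers the final $D^+$.

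The digraphs $D$ and $D^+$ have the same clusters. Each cluster belongs to $\mathcal F(D)$, and each except the sink has at most $\varepsilon k$ edges. Order them so that the arcs of $D^+$ between clusters go forward. The sink comes last.

*Decomposition of a cluster.* Let $X$ be a cluster other than the sink. Let $Q$ be the union of the later clusters, and let $W$ be the set of endpoints of $Q$. Since $D^+$ has no arc from $Q$ to $X$, we have $L_t(z)\cap X=\emptyset$ for all $z\in W$ and all $t$.

Initially all edges of $X$ are *active* and none is *marked*. For $t=\Lambda,\dots,1$, perform two steps.

1. While some region $U$ of $H_t$ satisfies $U\cap W=\emptyset$ and $R_t(U)\cap X=\emptyset$, and $E_t(U)$ contains an active edge, let $Y$ be the set of active edges in $E_t(U)$. Call $Y$ a *piece of level $t$*, let $P$ be its set of marked edges, and make $Y$ inactive.
2. Let $X_t$ be the set of edges that are still active. Mark every edge lying in a bond of $H_t$ contained in $X_t$.

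After step 1, Lemma 3 applies with $X'=X_t\cap E_t$. Every bond of $H_t$ that is contained in $X_t\cup Q$ and meets $X_t$ therefore has a side $A$ with $L_t(v)\cap X\neq\emptyset$ for all $v\in A$. This side avoids $W$, so the bond contains no edge of $Q$. Consequently
$$g_t(X_t\cup Q)=g_t(X_t)+g_t(Q).$$
Apply Lemma 4(a) to the pieces of level at least $t$, in their order of removal, and then sum over $t$. We obtain
$$F(X\cup Q)\le F(Q)+\sum_{\text{pieces }Y\subseteq X}\big(\alpha(Y)+\beta(Y)\big)+\sum_t g_t(X_t).\tag{2}$$

*Every piece gives a candidate $(X,Y,P)$.* During step 1 at level $t$, we maintain the following invariant. Every active marked edge of $E_t$ lies in a cut $\delta_t(A)$ that consists of active marked edges, where all vertices of $A$ are owned by $X$ at level $t$.

An edge marked at level $t+1$ has such a set $A$, namely the side of its bond found above. The invariant is preserved on passing to a lower level, because $\delta_{t-1}(A)=\delta_t(A)\cap E_{t-1}$.

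Suppose that a piece is removed from $U$. Since $R_t(U)\cap X=\emptyset$, no terminal of $U$ is owned by $X$ at level $t$. For each set $A$ of the invariant, $A\cap U$ thus has no terminal, and
$$\delta_t(A\cap U)=\delta_t(A)\cap E_t(U)\subseteq P,\qquad \delta_t(A\setminus U)=\delta_t(A)\setminus E_t(U).$$
The first relation shows that $A\cap U$ is a union of inner components of $H_t[U]-P$. Hence $(X,Y,P)$ is a candidate. The second shows that replacing $A$ by $A\setminus U$ preserves the invariant.

By (Q), $M_t$ candidates of the type of each piece are stored. In particular, Lemma 5 applies to every piece.

*Copies of a piece.* Let $\rho$ be the largest of the ratios
$$\frac{\alpha(Y)+\beta(Y)}{|Y|}\qquad\text{and}\qquad\frac{\beta(Z)}{|Z|}\quad(Z\ne\emptyset)$$
over all pieces of all clusters, with $\rho=0$ if there is no piece. We claim that, for every integer $0\le b\le k$, the family $\mathcal F(D^+)$ contains a set $C_b$ with
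$$C_b\cap S=\emptyset,\qquad |C_b|\le b,\qquad F(C_b)\ge\rho(b-2\varepsilon k).\tag{3}$$

If $\rho=0$, take the empty set. Otherwise let $c\le\varepsilon k$ be the size of the set $Y$ or $Z$ attaining $\rho$. At least $k$ stored candidates of its type avoid $S$. Take the union of the corresponding sets from $r=\lfloor b/c\rfloor$ of them. By Lemma 4(c), its value is at least $(r-1)\rho c\ge\rho(b-2c)$. This union lies in $R_t(U)$, and hence in the out-neighborhood in $D^+$ of any edge of the piece. This proves (3).

*Three solutions.* Let $\bar\alpha$, $\bar\beta$, $\bar\alpha_P$ and $z$ be the sums of $\alpha(Y)$, $\beta(Y)$, $\alpha(P)$ and $|Z|$ over all pieces. Let $\bar\gamma$ be the value $F$ of the sink plus all the terms $g_t(X_t)$ of the other clusters. Inequality (2), the definition of $\rho$, and Lemma 5 give
$$F(S)\le\bar\alpha+\bar\beta+\bar\gamma,\qquad \bar\alpha+\bar\beta\le\rho k,\qquad \bar\beta\le\rho z+\bar\alpha_P.\tag{4}$$
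We exhibit three feasible choices for line 2 with the digraph $D^+$.

First, take all clusters. In a cluster $X$, the set $X_t$ and the pieces of level at least $t$ are disjoint. Superadditivity of $g_t$ and Lemma 4(b) give
$$\mathrm{ALG}\ge\bar\alpha+\bar\gamma.$$

Second, take the sink, the set of marked edges of each other cluster, and $C_z$. Edges of the sets $Z$ are never marked, so the total size is at most $k$. The marked edges of $X$ contain every cut of $H_t$ lying in $X_t$. They also contain the sets $P$ of the pieces of level at least $t$, which are disjoint from $X_t$. The same argument, with (3) and (4), gives
$$\mathrm{ALG}\ge\bar\gamma+\bar\alpha_P+\rho(z-2\varepsilon k)\ge\bar\beta+\bar\gamma-2\varepsilon\rho k.$$

Third, take $C_k$ alone. This gives $\mathrm{ALG}\ge(1-2\varepsilon)\rho k$.

Combining these bounds with (4), we find
$$2F(S)\le(\bar\alpha+\bar\gamma)+(\bar\beta+\bar\gamma)+(\bar\alpha+\bar\beta)\le2\,\mathrm{ALG}+(1+2\varepsilon)\rho k\le(3+8\varepsilon)\mathrm{ALG}.$$

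*Complexity.* For each layered instance, line 1 generates $2^{O(k)}m^{1+1/\varepsilon}$ digraphs. They have small out-degrees, so $|\mathcal F(D)|$ is $m$ times a small number. All candidates can therefore be enumerated, and each closure takes fixed-parameter time. Line 2 is solved by color coding [1]: for each coloring in a $k$-perfect hash family, use dynamic programming over subsets of the $k$ colors. □

**Remark** An edge with a positive integer removal cost $c$ can be replaced by $\min\{c,k+1\}$ parallel copies. Theorem 1 therefore extends to such costs, with the budget $k$ as parameter.

## 4 Hardness of finding the k most vital edges

### 4.1 From hypergraphs to spanning trees

For a family $\mathcal J$ of hyperedges, let $\mathrm{cov}(\mathcal J)$ be the number of vertices in their union. Repeated hyperedges are allowed.

**Lemma 6** *Let an $s$-uniform hypergraph and integers $K,B\ge1$ be given, and put $k=2sK$. In time polynomial in the input size and $k$, one can construct a simple $(k+1)$-edge-connected graph $G$, with weights in $\{0,1,1+B\}$ and $\mathrm{mst}(G)=0$, such that:*

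*(a) for every family $\mathcal J$ of $K$ hyperedges, some set $S$ of $k$ edges has $\mathrm{mst}(G-S)=k-\mathrm{cov}(\mathcal J)+BK$;*

*(b) for every set $S$ of at most $k$ edges, some family $\mathcal J$ of at most $K$ hyperedges has $\mathrm{mst}(G-S)\le k-\mathrm{cov}(\mathcal J)+B|\mathcal J|$.*

**Proof:** Create a node $o$. For each vertex $x$ of the hypergraph, lying in hyperedges $e_1,\dots,e_p$ with $p\ge1$, create a cycle
$$o,\ (x,e_1),\ y_1,\ (x,e_2),\ y_2,\ \dots,\ (x,e_p),\ y_p,\ o,$$
where the $y_j$ are new nodes. The edges of these cycles have weight 0 and are called *weak*. Add the following *links*:

- weight 1 between each node $y_j$ and $o$;
- weight 1 between $(x,e)$ and $(x',e)$, for distinct $x,x'\in e$;
- weight $1+B$ between each node $(x,e)$ and $o$.

Replace every node by a clique on $k+2$ vertices with edges of weight 0. One of its vertices carries the weak edges. Replace every link by a matching of $k+1$ edges, of the same weight, on the other vertices of the two cliques. Deleting $k$ edges can neither disconnect a clique nor destroy a link.

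Given $S$, let $\mathcal J$ be the family of hyperedges $e$ such that all $2s$ weak edges at the nodes $(x,e)$ are in $S$. These sets of weak edges are disjoint, so $|\mathcal J|\le K$.

The term $\theta=0$ of (1) is the number of weak edges in $S$ minus the number of cycles that $S$ meets. The latter number is at least $\mathrm{cov}(\mathcal J)$. Each term with $1\le\theta\le B$ equals $|\mathcal J|$, and the remaining terms vanish. This proves (b). For (a), delete exactly the weak edges belonging to the given hyperedges. □

**Theorem 2** *$k$ MOST VITAL EDGES MST is W[1]-hard with parameter $k$, even on simple graphs with weights in $\{0,1,2\}$.*

**Proof:** Given a simple graph and a clique size $c\ge4$, apply Lemma 6 with $s=2$, $K=\binom c2$ and $B=1$. A clique of size $c$ gives the value $k-c+K$.

Conversely, suppose that this value is reached. Some family $\mathcal J$ of at most $K$ edges, covering $v$ vertices, then satisfies $|\mathcal J|-v\ge K-c$. This forces $v\le c$. If $v<c$, then $|\mathcal J|-v\le\binom v2-v<\binom c2-c$, a contradiction. Hence $v=c$ and $|\mathcal J|=K$, so $\mathcal J$ is a clique. □

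### 4.2 An expanding linear code

The next lemma is the expansion theorem of [9] for Parvaresh–Vardy codes, in a form that applies to many messages simultaneously. We include their argument with this modification.

**Lemma 7** *Let $q\ge2$ and $d,h\ge1$ be integers. Put $c=\lceil\log_2q\rceil$, $a=dc$, $b=hc$ and $\eta=dh/q$. One can compute linear maps $C_1,\dots,C_q:\mathbb F_2^a\to\mathbb F_2^b$ such that, for every $M\ge1$ and every $T\subseteq(\mathbb F_2^a)^M$ with $|T|\le2^h$,*
$$\frac1q\sum_{i=1}^q|C_i(T)|\ge(1-\eta)|T|.$$
*Here $C_i$ acts on each of the $M$ entries. In particular, two distinct tuples have the same image for at most a fraction $2\eta$ of the indices.*

**Proof:** Let $\mathbb F$ be the field of order $2^c$. Choose distinct $\xi_1,\dots,\xi_q\in\mathbb F$ and an irreducible polynomial $\Phi\in\mathbb F[Y]$ of degree $d$. Identify $\mathbb F_2^a$ with the polynomials $f$ of degree less than $d$. Put $f^{(j)}=f^{2^j}\bmod\Phi$ and $C_i(f)=(f^{(j)}(\xi_i))_{0\le j<h}$. These maps are $\mathbb F_2$-linear.

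By appending zero entries, assume that $M$ is coprime to $d$. Let $\mathbb F'$ be the extension of $\mathbb F$ of degree $M$, with basis $\omega_1,\dots,\omega_M$. Then $\Phi$ remains irreducible over $\mathbb F'$. Identify $(f_1,\dots,f_M)$ with $f=\sum_l\omega_lf_l$. Since $f^{(j)}=\sum_l\omega_l^{2^j}f_l^{(j)}$, the image of the tuple under $C_i$ determines all the values $f^{(j)}(\xi_i)$.

Let $A=q-dh$ and $t=|T|$. If the inequality fails, there are fewer than $At$ points $(\xi_i,f^{(0)}(\xi_i),\dots,f^{(h-1)}(\xi_i))$ with $f\in T$ and $i\le q$. By linear algebra, some nonzero polynomial over $\mathbb F'$ of the form
$$\sum_{u=0}^{t-1}p_u(Y)\prod_{j<h}Y_j^{u_j},\qquad\deg p_u<A,$$
vanishes at all of them. Here the $u_j$ are the binary digits of $u$.

For $f\in T$, substituting $Y_j=f^{(j)}(Y)$ gives a polynomial of degree less than $q$ with $q$ roots, which is therefore zero. Divide the $p_u$ by the largest power of $\Phi$ that divides all of them, and reduce modulo $\Phi$. We obtain $\sum_up_uf^u=0$ in the field $\mathbb F'[Y]/(\Phi)$ for every $f\in T$. A nonzero polynomial of degree less than $t$ then has $t$ roots, a contradiction. □

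### 4.3 Optimality of the ratio 3/2

A binary constraint satisfaction problem (CSP) has variables over an alphabet $\Sigma$, which is part of the input, and at most one constraint on each pair of variables. We use the number $\kappa$ of constraints as parameter and discard unconstrained variables. There are then at most $2\kappa$ variables.

PIH [14] asserts the following for some $\varepsilon_0>0$. No fixed-parameter algorithm distinguishes satisfiable instances from instances in which every assignment satisfies at most a fraction $1-\varepsilon_0$ of the constraints.

**Lemma 8** *Fix $\varepsilon_0\in(0,1)$ and an integer $\Delta\ge2$. A fixed-parameter algorithm transforms a binary CSP into an $s$-uniform hypergraph and an integer $K$, where $s$ and $K$ are computable functions of $\kappa$, such that:*

*(a) if the CSP is satisfiable, some $K$ hyperedges cover exactly $sK/\Delta$ vertices;*

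*(b) if every assignment satisfies at most a fraction $1-\varepsilon_0$ of the constraints, then $\mathrm{cov}(\mathcal J)\ge s|\mathcal J|-3sK/\Delta$ for every family $\mathcal J$ of at most $K$ hyperedges.*

**Proof:** *Parameters.* Put $\ell=\Delta^4$ and $\tau=\Delta^{-10}$. Choose a constant $p$ with $(1-\varepsilon_0)^p<\tau/2$, and let $\Psi$ be the set of $p$-tuples of constraints. Apply Lemma 7 with $h=\lceil\log_2(\Delta q)\rceil$ and $d=2\kappa h$, where $q$ is a multiple of $|\Psi|$ so large that
$$\eta=\frac{2\kappa h^2}{q}\le\frac{\tau}{4\Delta|\Psi|^2}.$$
Note that $b/a=1/(2\kappa)$. Fix a map $\psi:[q]\to\Psi$ that takes every value equally often. We write $u\in\psi(i)$ if the variable $u$ occurs in a constraint of $\psi(i)$.

Let $\lambda=\lceil\log_2|\Sigma|\rceil$, assuming $|\Sigma|\ge2$. Encode each value of $\Sigma$ injectively as a tensor
$$z\in(\mathbb F_2^a)^{\otimes\Delta}\otimes\mathbb F_2^{\lceil\lambda/a^\Delta\rceil}.$$
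The *slice* $z[j,i]$ is obtained by applying $C_i$ along the $j$th axis. For $r\in[q]^\Delta$, the entry $z[r]$ is obtained by applying $C_{r_j}$ along axis $j$ for every $j\in[\Delta]$. It can be computed from any one of the slices $z[j,r_j]$.

*Construction.* A *view* is a pair $(j,i)\in[\Delta]\times[q]$, and $j$ is its *direction*. A *label* of this view consists of:

- values $z_u$ for the variables $u\in\psi(i)$, satisfying the constraints of $\psi(i)$;
- for every variable $u$, an arbitrary tensor $y_u$ with the format of a slice in direction $j$.

The tensors $y_u$ take at most $2\kappa(b/a)(\lambda+a^\Delta)=\lambda+a^\Delta$ bits in total. Each view therefore has at most $f(\kappa)|\Sigma|^{2p+1}$ labels.

A *position* is a pair $(r,r_0)\in[q]^\Delta\times[q]$. It belongs to the $\Delta$ views $(j,r_j)$. Let $r^j$ denote $r$ with its $j$th coordinate replaced by $r_0$. For a full assignment $(z_u)$, the *symbol* at this position is the list of
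$$z_u[r]\ \text{ for all }u,\qquad\text{and}\qquad z_u[r^{j}]\ \text{ for all }j\in[\Delta]\text{ and }u\in\psi(r_{j}).$$

A label of the view $(j,r_j)$ also defines a symbol at this position. It computes the entries at $r^j$ from its values $z_u$. It computes all other entries from its tensors $y_u$, treating them as the slices $z_u[j,r_j]$. This is possible because $r$ and the points $r^{j'}$ with $j'\ne j$ all have $j$th coordinate $r_j$.

For each label of each view, create the hyperedge consisting of its pairs (position, symbol). Each hyperedge has $s=q^\Delta$ vertices. Let $K=\Delta q$ be the number of views.

A satisfying assignment gives one label per view, and these labels agree on the symbol at every position. Their hyperedges cover $q^{\Delta+1}=sK/\Delta$ vertices, which proves (a). From now on, assume the hypothesis of (b).

*Labels of one view.* Let $T$ be a set of at most $K\le2^h$ labels of the view $(j,i)$. For each $j'\ne j$ in turn, apply $C_{r_{j'}}$, with a random index, along axis $j'$ of all tensors of each label. Then apply $C_{r_0}$ along axis $j$ of the tensors coming from the values $z_u$.

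By Lemma 7, each step keeps at least a fraction $1-\eta$ of the distinct images in expectation. In the last step, the lemma is applied separately to each class of images with the same $y$-part. The final image is part of the symbol. Hence, at a random position of the view, the expected number of distinct symbols given by $T$ is at least
$$(1-\eta)^\Delta|T|\ge(1-1/\Delta)|T|.\tag{5}$$

*Labels in two directions.* Fix $j\ne j'$, and choose at most one label for each view in these two directions. Call the views $(j,i)$ *rows* and the views $(j',i')$ *columns*. A labeled row $i$ and a labeled column $i'$ are *compatible* if $z_u[j',i']=y_u$ for all $u\in\psi(i)$, where $z_u$ comes from the row and $y_u$ from the column.

We claim that less than a fraction $\tau$ of the $q^2$ pairs are compatible. Suppose otherwise. Choose a random column and, independently for each tuple of $\Psi$, a random row assigned to this tuple. The expected fraction of chosen rows that are compatible with the column is at least $\tau$.

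By Lemma 7, two rows that give different values to a variable are both compatible with a random column with probability at most $2\eta$. Such a pair therefore occurs among the chosen rows with probability at most $2\eta|\Psi|^2\le\tau/2$. For some choice, the compatible rows thus agree on all common variables and represent at least a fraction $\tau/2$ of $\Psi$.

Their values extend to one assignment. The constraints it satisfies contain a fraction $\tau/2$ of all $p$-tuples, so they form a fraction at least $(\tau/2)^{1/p}>1-\varepsilon_0$ of all constraints. This contradiction proves the claim.

Now take a labeled row and a labeled column that are not compatible. For some $u$, their entries at $r^j$ are obtained from the distinct tensors $z_u[j',i']$ and $y_u$ by applying maps with independent random indices along the other $\Delta-1$ axes. These entries coincide with probability at most $2\Delta\eta\le\tau$. Altogether,
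$$\Pr[\text{at a random position, the row and the column are labeled and give the same symbol}]\le2\tau.\tag{6}$$

*Counting covered vertices.* Let $|\mathcal J|\le K$. At each position, let $W_j$ be the set of symbols given by the labels of $\mathcal J$ in its view of direction $j$. The number of covered vertices at this position is at least
$$\sum_j|W_j|-\sum_{j<j'}|W_j\cap W_{j'}|.$$
By (5), the first sum, added over all positions, is at least $(1-1/\Delta)s|\mathcal J|$.

Call a view *heavy* if $\mathcal J$ contains more than $\ell$ of its labels. In each direction, a view has on average at most $\Delta$ labels in $\mathcal J$, so at most a fraction $\Delta/\ell$ of the views are heavy.

Fix $j<j'$. The coordinates $r_j$ and $r_{j'}$ are independent, and $|W_j\cap W_{j'}|$ is at most the number of labels in either view. Positions at which one of the two views is heavy thus contribute at most $2\Delta^2/\ell$ to the average of $|W_j\cap W_{j'}|$.

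The labels of the other views can be distributed into $\ell$ partial labelings in each direction. By (6), they contribute at most $2\ell^2\tau$. There are $sK/\Delta$ positions, so the second sum, added over all positions, is at most
$$\frac{sK}{\Delta}\cdot\frac{\Delta^2}{2}\left(\frac{2\Delta^2}{\ell}+2\ell^2\tau\right)=\frac{2sK}{\Delta}.$$
This proves (b). □

**Theorem 3** *Assume PIH, and let $0<\varepsilon\le1/2$. No fixed-parameter algorithm approximates $k$ MOST VITAL EDGES MST within the ratio $3/2-\varepsilon$. This holds for both objectives $\mathrm{inc}(S)$ and $\mathrm{mst}(G-S)$, even on simple graphs with three distinct weights.*

**Proof:** Apply Lemma 8, and then Lemma 6 with $B=s$. The parameter $k=2sK$ is a computable function of $\kappa$. The two objectives coincide because $\mathrm{mst}(G)=0$.

If the CSP is satisfiable, the optimum is at least $(3-1/\Delta)sK$. If every assignment satisfies at most a fraction $1-\varepsilon_0$ of the constraints, the optimum is at most $(2+3/\Delta)sK$. For a sufficiently large constant $\Delta$, the quotient of these bounds exceeds $3/2-\varepsilon$. An algorithm with this ratio would therefore distinguish the two cases. □

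## 5 Conclusions

With parameter $k$, the problem $k$ MOST VITAL EDGES MST is fixed-parameter tractable for weights 0 and 1 [7], but W[1]-hard for weights 0, 1 and 2. For arbitrary nonnegative integer weights, it has a fixed-parameter $(3/2+\varepsilon)$-approximation for every $\varepsilon>0$. Under PIH, no constant below $3/2$ can be achieved.

The function $f$ in Theorem 1 is very large, so the algorithm is not a practical competitor to branch and bound. Reducing this function is a natural problem. It also remains open whether the ratio $3/2$ itself can be attained, and whether Theorem 3 holds under the weaker assumption FPT $\ne$ W[1].

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

[2] C. Bazgan, S. Toubaline, and D. Vanderpooten. Efficient determination of the k most vital edges for the minimum spanning tree problem. *Computers & Operations Research*, 39(11):2888–2898, 2012.

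[3] M. Cygan, P. Komosa, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh, and M. Wahlström. Randomized contractions meet lean decompositions. *ACM Transactions on Algorithms*, 17(1), 2021. arXiv:1810.06864.

[4] K. K. Dabrowski, P. Jonsson, S. Ordyniak, G. Osipov, and M. Wahlström. Optimal FPT-approximability for modular linear equations. arXiv:2604.10369, 2026.

[5] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[6] G. N. Frederickson and R. Solis-Oba. Increasing the weight of minimum spanning trees. *Journal of Algorithms*, 33(2):244–266, 1999.

[7] J. Guo and Y. R. Shrestha. Parameterized complexity of edge interdiction problems. arXiv:1401.2532, 2014.

[8] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. In *Proceedings of STOC*, 2024.

[9] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

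[10] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66(5), 2019.

[11] K. Kawarabayashi and M. Thorup. The minimum k-way cut of bounded size is fixed-parameter tractable. In *Proceedings of FOCS*, pages 160–169, 2011.

[12] W. Liang. Finding the k most vital edges with respect to minimum spanning trees for fixed k. *Discrete Applied Mathematics*, 113(2-3):319–327, 2001.

[13] A. Linhares and C. Swamy. Improved algorithms for MST and metric-TSP interdiction. In *Proceedings of ICALP*, 2017.

[14] D. Lokshtanov, M. S. Ramanujan, S. Saurabh, and M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. In *Proceedings of SODA*, 2020.

[15] J. Luo, C. Wang, C. Wang, and W. Yu. Two (2+ε)-approximation algorithms for minimum spanning tree interdiction. arXiv:2611.24526, 2026.

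[16] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[17] R. Ostrovsky, Y. Rabani, and Y. Siman Tov. Budget and profit approximations for spanning tree interdiction. arXiv:2507.19178, 2025.

[18] N. Weninger and R. Fukasawa. Interdiction of minimum spanning trees and other matroid bases. arXiv:2407.14906, 2024.

[19] R. Zenklusen. An O(1)-approximation for minimum spanning tree interdiction. In *Proceedings of FOCS*, 2015.
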